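\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\kd}{\kappa_{\mathrm{dem}}}
\newcommand{\tb}{t_{\mathrm{b}}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\range}{range}

\title{A telescoping proof of the error bound for\\ tail-averaged randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomized Kaczmarz (RK) works on a least-squares problem one row at a time.
When the problem is inconsistent, the iterates keep fluctuating around the solution.
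Epperly, Goldshlager, and Webber showed that a tail average of the iterates converges nonetheless, and they bounded its mean square error by estimating the correlation between every pair of iterates.
This note proves the same bound, with the same constants, without estimating any correlation.
The running sum of the errors is expanded one step forward and one step backward, the two cross terms cancel, and the remainder telescopes.
The proof uses no matrix powers, singular value decomposition, or double sums.
\end{abstract}

\section{Introduction}

Consider the linear least-squares problem
\begin{equation*}
    \min_{\vec{x} \in \real^d}\, \norm{\vec{b} - \mat{A}\vec{x}}^2
    \quad \text{for a nonzero matrix } \mat{A} \in \real^{n \times d} \text{ and a vector } \vec{b} \in \real^n,
\end{equation*}
whose minimum-norm solution is $\vec{x}_\star = \mat{A}^+ \vec{b}$.
When $n$ is very large, a solver may be able to hold only a few rows of $\mat{A}$ at once.
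Epperly, Goldshlager, and Webber \cite{egw} proposed \emph{tail-averaged randomized Kaczmarz} (TARK) for this setting, and their main theorem is an explicit bound on its mean square error.
This note gives a simpler proof of that theorem.

\subsection{Randomized Kaczmarz}

The RK method of Strohmer and Vershynin \cite{sv} starts from a fixed vector $\vec{x}_0$ and repeats two operations for $s = 0, 1, \ldots$:
\begin{itemize}
    \item \emph{\textbf{Draw}} an index $i$ with probability $\norm{\vec{a}_i}^2 / \norm{\mat{A}}_{\mathrm{F}}^2$, independently of the earlier draws.
    \item \emph{\textbf{Project}} the iterate onto the hyperplane $\vec{a}_i^\top \vec{x} = b_i$:
    \begin{equation} \label{eq:rk}
        \vec{x}_{s+1} \coloneqq \vec{x}_s + \frac{b_i - \vec{a}_i^\top \vec{x}_s}{\norm{\vec{a}_i}^2}\, \vec{a}_i.
    \end{equation}
\end{itemize}
Here $\vec{a}_1^\top, \ldots, \vec{a}_n^\top$ are the rows of $\mat{A}$.
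Unmarked norms are Euclidean or spectral, and the subscript F marks the Frobenius norm.
The error bounds are stated using the Demmel condition number $\kd \coloneqq \norm{\mat{A}^+}\,\norm{\mat{A}}_{\mathrm{F}} \geq 1$.

The standard bound for a single iterate is due to Zouzias and Freris, who built on \cite{sv,needell}.

\begin{theorem}[Error of one RK iterate \cite{zf}] \label{thm:horizon}
If $\vec{x}_0 \in \range(\mat{A}^\top)$, then for every $s \geq 0$,
\begin{equation*}
    \expect \norm{\vec{x}_s - \vec{x}_\star}^2
    \leq \bigl(1 - \kd^{-2}\bigr)^s\, \norm{\vec{x}_0 - \vec{x}_\star}^2
    + \underbrace{\norm{\mat{A}^+}^2\, \norm{\vec{b} - \mat{A}\vec{x}_\star}^2}_{\text{horizon}}.
\end{equation*}
\end{theorem}

\subsection{Tail-averaged randomized Kaczmarz}

The horizon in Theorem~\ref{thm:horizon} does not shrink as the iteration proceeds.
To get past it, TARK takes a burn-in time $\tb \geq 0$ and a final time $t > \tb$, and it returns
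\begin{equation*}
    \overline{\vec{x}}_t \coloneqq \frac{1}{t - \tb} \sum\nolimits_{s = \tb}^{t-1} \vec{x}_s.
\end{equation*}
The main theorem of \cite{egw} is the following.

\begin{theorem}[Error of the tail average {\cite[Thm.~2]{egw}}] \label{thm:main}
If $\vec{x}_0 \in \range(\mat{A}^\top)$, then for all $0 \leq \tb < t$,
\begin{equation*}
    \expect \norm{\overline{\vec{x}}_t - \vec{x}_\star}^2
    \leq \underbrace{\bigl(1 - \kd^{-2}\bigr)^{\tb}\, \norm{\vec{x}_0 - \vec{x}_\star}^2}_{\text{reduced by burn-in}}
    + \underbrace{\frac{2\kd^2 - 1}{t - \tb}\, \norm{\mat{A}^+}^2\, \norm{\vec{b} - \mat{A}\vec{x}_\star}^2}_{\text{reduced by averaging}}.
\end{equation*}
\end{theorem}

A companion bound shows that the error vanishes even if the burn-in time is held fixed.

\begin{theorem}[Error with a fixed burn-in time {\cite[Thm.~3]{egw}}] \label{thm:fixed}
Under the same assumptions,
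\begin{equation*}
    \expect \norm{\overline{\vec{x}}_t - \vec{x}_\star}^2
    \leq \frac{2\kd^2 - 1}{t - \tb}
    \biggl[ \frac{\kd^2 \bigl(1 - \kd^{-2}\bigr)^{\tb}}{t - \tb}\, \norm{\vec{x}_0 - \vec{x}_\star}^2
    + \norm{\mat{A}^+}^2\, \norm{\vec{b} - \mat{A}\vec{x}_\star}^2 \biggr].
\end{equation*}
\end{theorem}

Subsection~\ref{sec:proof} derives all three theorems directly from the update rule \eqref{eq:rk}.

Earlier work reaches bounds of this kind along several routes:
\begin{itemize}
    \item The original proof \cite[Sec.~2.1]{egw}, which is the closest work to this note, expands the error into $(t - \tb)^2$ inner products.
    It computes conditional means at every lag, bounds the resulting matrix powers, and sums over all pairs of times.
    Goldshlager, Hu, and Lin \cite{ghl} extend that analysis to block methods.
    \item Jain et al.\ \cite{jain} give a short analysis of tail-averaged stochastic gradient descent; see \cite{meterez} for a related simplification.
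    Their proof also sums over lags, and it needs the stationary covariance matrix.
    Its step size condition just excludes RK.
    \item The method of Polyak and Juditsky \cite{pj,bm} sums the recursion, which expresses the averaged error through a martingale and boundary terms.
    Separating these pieces with the triangle inequality produces terms that Theorem~\ref{thm:main} does not contain.
    \item Whiting \cite{whiting} obtains an $\mathcal{O}(1/t)$ bound without averaging.
    That result concerns a different algorithm, whose step sizes depend on an upper bound for $\kd$.
\end{itemize}

The present proof keeps the classical calculation for one RK step and replaces the analysis of correlations with one telescoping identity.
Table~\ref{tab:comparison} lists the differences.
To our knowledge, this argument has not appeared before.

\begin{table}[t]
    \centering
    \begin{tabular}{lll} \toprule
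    Ingredient & Original proof \cite{egw} & This note \\ \midrule
    Error of one iterate & Pythagorean theorem & Same \\
    Conditional means & Every lag & One step \\
    Bound on $\Id - \mat{A}^\top \mat{A} / \norm{\mat{A}}_{\mathrm{F}}^2$ & Every power, by singular vectors & First power, by $\vec{v} = \mat{A}^+\mat{A}\vec{v}$ \\
    Cross terms & Estimated pair by pair & Cancel exactly \\
    Summation & Double sum, geometric series & One telescoping sum \\ \bottomrule
    \end{tabular}
    \caption{Ingredients in the two proofs of Theorem~\ref{thm:main}.}
    \label{tab:comparison}
\end{table}

\section{Analysis of tail-averaged randomized Kaczmarz}

The whole proof is contained in Subsection~\ref{sec:proof}.
Two by-products follow: Subsection~\ref{sec:optimal} shows that the prefactor $2\kd^2 - 1$ is attained, and Subsection~\ref{sec:ridge} applies the argument to ridge regression.

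\subsection{Proof of main theorem} \label{sec:proof}

The proof has two lemmas, one about a single step and one about a sum of errors.
Abbreviate
\begin{equation*}
    \vec{e}_s \coloneqq \vec{x}_s - \vec{x}_\star, \qquad
    q \coloneqq 1 - \kd^{-2} \in [0,1), \qquad
    h \coloneqq \norm{\mat{A}^+}^2\, \norm{\vec{b} - \mat{A}\vec{x}_\star}^2, \qquad
    \mat{M} \coloneqq \Id - \frac{\mat{A}^\top \mat{A}}{\norm{\mat{A}}_{\mathrm{F}}^2},
\end{equation*}
and let $\expect_s$ denote the expectation conditional on $\vec{x}_0, \ldots, \vec{x}_s$.
A vector $\vec{v} \in \range(\mat{A}^\top)$ satisfies $\norm{\vec{v}} = \norm{\mat{A}^+ \mat{A} \vec{v}} \leq \norm{\mat{A}^+}\, \norm{\mat{A}\vec{v}}$, and therefore
\begin{equation} \label{eq:gap}
    \norm{\vec{v}}_{\mat{M}}^2 \coloneqq \vec{v}^\top \mat{M} \vec{v} \leq q\, \norm{\vec{v}}^2.
\end{equation}
Assume from now on that $\vec{x}_0 \in \range(\mat{A}^\top)$.
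This subspace also contains $\vec{x}_\star$ and every $\vec{a}_i$, so \eqref{eq:gap} applies to the errors $\vec{e}_s$ and to their sums.

\begin{lemma}[One step, following \cite{sv,zf,egw}] \label{lem:step}
For every $s \geq 0$,
\begin{equation*}
    \expect_s \vec{e}_{s+1} = \mat{M} \vec{e}_s
    \qquad \text{and} \qquad
    \expect_s \norm{\vec{e}_{s+1}}^2 \leq q\, \norm{\vec{e}_s}^2 + (1 - q)\, h.
\end{equation*}
\end{lemma}

\begin{proof}
Subtracting $\vec{x}_\star$ from \eqref{eq:rk} gives
\begin{equation*}
    \vec{e}_{s+1} = \mat{P} \vec{e}_s + \vec{z},
    \qquad \text{where } \mat{P} \coloneqq \Id - \frac{\vec{a}_i \vec{a}_i^\top}{\norm{\vec{a}_i}^2}
    \text{ and } \vec{z} \coloneqq \frac{b_i - \vec{a}_i^\top \vec{x}_\star}{\norm{\vec{a}_i}^2}\, \vec{a}_i.
\end{equation*}
By the sampling rule and the normal equations,
\begin{equation*}
    \expect_s \mat{P} = \mat{M}, \qquad
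    \expect_s \vec{z} = \frac{\mat{A}^\top (\vec{b} - \mat{A}\vec{x}_\star)}{\norm{\mat{A}}_{\mathrm{F}}^2} = \vec{0}, \qquad
    \expect_s \norm{\vec{z}}^2 \leq \frac{\norm{\vec{b} - \mat{A}\vec{x}_\star}^2}{\norm{\mat{A}}_{\mathrm{F}}^2} = (1 - q)\, h,
\end{equation*}
with equality if $\mat{A}$ has no zero rows.
The first claim follows.
Since $\mat{P}$ is an orthogonal projector and $\mat{P}\vec{z} = \vec{0}$, we have $\norm{\vec{e}_{s+1}}^2 = \vec{e}_s^\top \mat{P} \vec{e}_s + \norm{\vec{z}}^2$.
Applying $\expect_s$ and \eqref{eq:gap} gives the second claim.
\end{proof}

The next lemma says that the errors add like orthogonal vectors, up to a constant factor.
Its proof is the new part of this note.

\begin{lemma}[Sums of errors] \label{lem:sum}
For all $0 \leq \tb < t$,
\begin{equation*}
    \expect \Bigl\lVert \sum\nolimits_{s = \tb}^{t-1} \vec{e}_s \Bigr\rVert^2
    \leq \frac{1 + q}{1 - q}\, V,
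    \qquad \text{where } V \coloneqq \sum\nolimits_{s = \tb}^{t-1} \expect \norm{\vec{e}_s}^2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\vec{y}_s \coloneqq \vec{e}_{\tb} + \cdots + \vec{e}_s$ for $s \geq \tb$, and let $\vec{y}_{\tb - 1} \coloneqq \vec{0}$.
Expand $\vec{y}_{s+1} = \vec{y}_s + \vec{e}_{s+1}$ and $\vec{y}_{s-1} = \vec{y}_s - \vec{e}_s$, using $\expect_s \vec{e}_{s+1} = \mat{M}\vec{e}_s$ in the first line and $\mat{M} = \mat{M}^\top$ in the second:
\begin{alignat*}{3}
    \expect_s \norm{\vec{y}_{s+1}}^2 &= \norm{\vec{y}_s}^2 &&+ 2\, \vec{y}_s^\top \mat{M} \vec{e}_s &&+ \expect_s \norm{\vec{e}_{s+1}}^2, \\
    \norm{\vec{y}_{s-1}}_{\mat{M}}^2 &= \norm{\vec{y}_s}_{\mat{M}}^2 &&- 2\, \vec{y}_s^\top \mat{M} \vec{e}_s &&+ \norm{\vec{e}_s}_{\mat{M}}^2.
\end{alignat*}
Adding the two lines cancels the cross terms.
After taking expectations, the sum reads
\begin{equation} \label{eq:telescope}
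    D_{s+1} = D_s + \expect \norm{\vec{e}_{s+1}}^2 + \expect \norm{\vec{e}_s}_{\mat{M}}^2,
    \qquad \text{where } D_s \coloneqq \expect \norm{\vec{y}_s}^2 - \expect \norm{\vec{y}_{s-1}}_{\mat{M}}^2.
\end{equation}
Since $D_{\tb} = \expect \norm{\vec{e}_{\tb}}^2$, telescoping and \eqref{eq:gap} give $D_s \leq (1 + q) V$ for $\tb \leq s < t$.
Choose the time $s$ in this range that maximizes $\expect \norm{\vec{y}_s}^2$.
Then \eqref{eq:gap} and maximality imply
\begin{equation*}
    (1 + q)\, V \geq D_s \geq \expect \norm{\vec{y}_s}^2 - q \expect \norm{\vec{y}_{s-1}}^2
    \geq (1 - q) \expect \norm{\vec{y}_s}^2
    \geq (1 - q) \expect \norm{\vec{y}_{t-1}}^2. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:horizon}, \ref{thm:main}, and \ref{thm:fixed}]
Lemma~\ref{lem:step} gives $\expect \norm{\vec{e}_{s+1}}^2 - h \leq q\, (\expect \norm{\vec{e}_s}^2 - h)$.
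Hence $\expect \norm{\vec{e}_s}^2 \leq q^s \norm{\vec{e}_0}^2 + h$, which is Theorem~\ref{thm:horizon}.

Put $N \coloneqq t - \tb$.
The factor in Lemma~\ref{lem:sum} is $(1 + q)/(1 - q) = 2\kd^2 - 1$, and by Cauchy--Schwarz the same inequality holds with the factor $N$.
Dividing by $N^2$ yields
\begin{equation} \label{eq:master}
    \expect \norm{\overline{\vec{x}}_t - \vec{x}_\star}^2 \leq \min\biggl\{1,\, \frac{2\kd^2 - 1}{N}\biggr\} \cdot \frac{V}{N}.
\end{equation}
Theorem~\ref{thm:horizon} shows that $V / N \leq q^{\tb} \norm{\vec{e}_0}^2 + h$.
Use the first entry of the minimum on the term $q^{\tb} \norm{\vec{e}_0}^2$ and the second entry on $h$ to obtain Theorem~\ref{thm:main}.

For Theorem~\ref{thm:fixed}, note that $\sum_{s \geq \tb} q^s = \kd^2\, q^{\tb}$, so $V / N \leq \kd^2\, q^{\tb} \norm{\vec{e}_0}^2 / N + h$.
Insert this bound into \eqref{eq:master} and use the second entry of the minimum.
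\end{proof}

The tools behind Lemma~\ref{lem:sum} are old ones.
Summing a stochastic recursion in order to study its average goes back at least to Polyak and Juditsky \cite{pj}.
Expanding squares so that they telescope is the usual device in energy estimates for time-stepping schemes \cite{thomee}.
The factor $(1 + q)/(1 - q)$ is familiar from the variance of reversible Markov chain averages \cite{geyer}, and the inequality in the lemma could also be extracted from the correlation estimates in \cite{egw}.
The contribution here is the identity \eqref{eq:telescope}, which makes those estimates unnecessary.

\subsection{Optimal prefactor} \label{sec:optimal}

Because \eqref{eq:telescope} is an equality, it also shows that the prefactor $2\kd^2 - 1$ cannot be lowered in general.

\begin{proposition}[Asymptotic equality] \label{prop:sharp}
Suppose that $\mat{A}$ has orthonormal columns and no zero rows.
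Then for any $\vec{b}$, $\vec{x}_0$, and $\tb$,
\begin{equation*}
    \lim_{t \to \infty}\, (t - \tb) \expect \norm{\overline{\vec{x}}_t - \vec{x}_\star}^2
    = (2\kd^2 - 1)\, \norm{\mat{A}^+}^2\, \norm{\vec{b} - \mat{A}\vec{x}_\star}^2.
\end{equation*}
\end{proposition}

\begin{proof}
In this case $\mat{M} = q\,\Id$ and Lemma~\ref{lem:step} holds with equality, so $\expect \norm{\vec{e}_s}^2 \to h$.
By \eqref{eq:telescope}, the increments $\delta_s \coloneqq \expect \norm{\vec{y}_s}^2 - \expect \norm{\vec{y}_{s-1}}^2$ satisfy
\begin{equation*}
    \delta_{s+1} - q\, \delta_s = D_{s+1} - D_s \to (1 + q)\, h.
\end{equation*}
Since $0 \leq q < 1$, it follows that $\delta_s \to (1 + q)\, h / (1 - q) = (2\kd^2 - 1)\, h$.
The quantity $(t - \tb) \expect \norm{\overline{\vec{x}}_t - \vec{x}_\star}^2$ is the mean of $\delta_{\tb}, \ldots, \delta_{t-1}$, so it has the same limit.
\end{proof}

\subsection{Extension: ridge regression} \label{sec:ridge}

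The proof of Lemma~\ref{lem:sum} does not use the fact that the updates are projections.
It applies to any square-integrable sequence with $\expect_s \vec{e}_{s+1} = \mat{M} \vec{e}_s$, provided that $\mat{M}$ is symmetric and \eqref{eq:gap} holds for some $q \in [0,1)$ on a subspace containing the sequence.

For example, the ridge regression method in \cite[Sec.~3]{egw} multiplies the iterate by $\mu \in (0,1)$ after each RK step, so that
\begin{equation*}
    \expect_s \vec{x}_{s+1} = \mu\, \bigl( \mat{M} \vec{x}_s + \mat{A}^\top \vec{b} / \norm{\mat{A}}_{\mathrm{F}}^2 \bigr).
\end{equation*}
This affine map fixes the ridge solution $\vec{x}_\mu \coloneqq (\mat{A}^\top \mat{A} + \lambda \Id)^{-1} \mat{A}^\top \vec{b} \in \range(\mat{A}^\top)$, where $\lambda \coloneqq (\mu^{-1} - 1) \norm{\mat{A}}_{\mathrm{F}}^2$.
If $\vec{x}_0 \in \range(\mat{A}^\top)$, then Lemma~\ref{lem:sum} applies to $\vec{x}_s - \vec{x}_\mu$ with $(\mu \mat{M}, \mu q)$ in place of $(\mat{M}, q)$.
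As in \eqref{eq:master},
\begin{equation*}
    \expect \norm{\overline{\vec{x}}_t - \vec{x}_\mu}^2
    \leq \min\biggl\{1,\, \frac{1 + \mu q}{(1 - \mu q)\, N}\biggr\} \cdot \frac{1}{N} \sum\nolimits_{s = \tb}^{t-1} \expect \norm{\vec{x}_s - \vec{x}_\mu}^2.
\end{equation*}
Thus any bound for single ridge iterates passes to their tail average.
This inequality can replace the second correlation calculation in \cite[App.~D]{egw}.
The single-iterate ridge bound \cite[Thm.~4]{egw} is a separate result, which is not reproved here.

\section{Conclusion}

The TARK error bound needs only the conditional mean and the conditional mean square of one RK step.
The mean square gives the classical bound for a single iterate.
The mean makes the cross terms cancel when the running sum of errors is expanded forward and backward, and the resulting identity carries the single-iterate bound over to the tail average with the sharp prefactor $2\kd^2 - 1$.
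The same identity is available for any stochastic iteration whose expected error is updated by a fixed symmetric matrix.

\end{document}
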